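\documentclass[11pt]{article}
\usepackage[margin=1.05in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\renewcommand{\P}{\mathbb P}
\newcommand{\one}{\mathbf 1}
\newcommand{\dist}[1]{\langle #1\rangle}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{rem}{Remark}[section]
\numberwithin{equation}{section}

\begin{document}
\title{Exact tail asymptotics for a three-node Brownian tandem queue
with independent inputs: a correction and a short proof}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider three fluid queues in tandem, fed by independent Brownian inputs.
As in the paper of Dai, Dawson and Zhao (arXiv:1807.08425), every node has a
negative net drift, and the first two nodes have different drift-to-variance
ratios. The main theorem of that paper gives the stationary content of the third
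buffer a tail $Cx^{-\kappa}e^{-\alpha x}$ with
$\kappa\in\{0,\frac12,\frac32\}$. We show that the theorem is false as stated,
and prove a corrected version under the same assumptions. Both $\alpha$ and
$\kappa$ are explicit, and $\kappa$ takes the five values
$0,\frac12,\frac32,2,3$. The proof is short and probabilistic, with no analytic
continuation and no Tauberian theorem. We also find the joint stationary tail in
an open cone of directions.
\end{abstract}

{\small\noindent{\bf MSC(2020):} 60K25, 60J65.

\noindent{\bf Keywords:} tandem queue, reflecting Brownian motion, stationary
distribution, exact tail asymptotics, Bessel bridge.}

\section{Introduction}

The stationary distribution of a semimartingale reflecting Brownian motion (SRBM)
is rarely explicit, and much work has gone into its tails. In two dimensions these
are well understood. Dai and Miyazawa \cite{DM} showed that the marginal tail in
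each direction is asymptotic to $Cx^{-\kappa}e^{-\alpha x}$ with
$\kappa\in\{-1,0,\frac12,\frac32\}$, and Franceschi \cite{F} surveys the analytic
methods now available. Less is known in higher dimensions; see the conjectures of
Miyazawa and Kobayashi \cite{MK}.

Lieshout and Mandjes \cite{LM} analysed the two-node Brownian tandem queue, and
Miyazawa and Rolski \cite{MR} added an intermediate input. The work closest to ours
is that of Dai, Dawson and Zhao \cite{DDZ}, who applied the kernel method to three
nodes. Their main result, Theorem~5.2, states that the stationary content $L_3$ of
the third buffer has a tail of the above form with $\kappa=0$, $\frac12$ or
$\frac32$, according to the position of a pole relative to a branch point.

That statement cannot be proved, because it is false. For example, there are
parameters which satisfy the hypothesis of its Case~2, for which it asserts a tail
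of order $x^{-1/2}e^{-2x}$, while the true order is $x^{-2}e^{-2x}$. For other
parameters the decay rate is neither of the two proposed candidates. In this paper
we prove the corrected statement,
\[
 \P(L_3>x)\sim Cx^{-\kappa}e^{-\alpha x},\qquad 0<C<\infty,
\]
with explicit $\alpha$ and $\kappa\in\{0,\frac12,\frac32,2,3\}$. It holds under
the standing assumptions of \cite{DDZ}: independent inputs, a negative net drift at
each node, and distinct drift-to-variance ratios at nodes 1 and 2. All references
to \cite{DDZ}, including this criticism, concern the arXiv version of July 2018.
We have not examined the statements in the journal version.

The proof has three steps.
(i) A change of variables expresses $\P(L_3>x)$ through the regulator $Y$ of
node~2.
(ii) Under the relevant exponential weight, $Y(t)$ differs from a Brownian maximum,
or from a sum of two independent ones, by a quantity which converges in law. Each
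maximum contributes $0$, $\frac12$ or $\frac32$ to $\kappa$.
(iii) The Gaussian input of node~3 turns these asymptotics in $t$ into asymptotics
in $x$, by dominated convergence.

The ingredients have a history. Step (i) is a local time version of the method of
Bene\v s \cite{B}. Brownian motion with drift, weighted by an exponential of its
maximum, was studied by Roynette, Vallois and Yor \cite{RVY} and by Panzo \cite{P};
the case $r=0$ of Lemma~\ref{lem:ends}(i) is in \cite[Proposition~2.1]{P}. The
proof of Lemma~\ref{lem:path}(ii) adapts the escape argument of Dvoretzky and
Erd\H os \cite{DE}. The idea that only the two ends of a conditioned path matter is
familiar from branching processes in random environment \cite{ABKV}. The proof of
the main theorem uses no result of \cite{DDZ}, and no tail asymptotics for
two-dimensional SRBM.

Section~2 introduces the model and carries out step (i). Sections~3 and~4 contain
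step (ii). In Section~5 we prove the main theorem and give the counterexamples.
Section~6 treats the joint distribution, and Section~7 records what is not covered.

\section{Model and Preliminaries}

Node $i\in\{1,2,3\}$ is served at rate $c_i$. It receives the outflow of the
preceding node, if there is one, and the exogenous input $\lambda_it+B_i(t)$. Here
$B_1,B_2,B_3$ are independent driftless Brownian motions with variances
$\sigma_i^2>0$. With $c_0=0$, put
\[
 \mu_i=c_i-c_{i-1}-\lambda_i,\qquad A_i(t)=\mu_it-B_i(t),\qquad
 m_i=\frac{\mu_i}{\sigma_i^2},\qquad h_i(z)=\mu_iz-\frac{\sigma_i^2z^2}2 .
\]
The buffer contents satisfy
\begin{equation}\label{eq:model}
 L_i(t)=L_i(0)-A_i(t)-Y_{i-1}(t)+Y_i(t),
\end{equation}
where $Y_0=0$ and the regulator
$Y_i(t)=\max_{0\le u\le t}[A_i(u)+Y_{i-1}(u)-L_i(0)]^+$ keeps $L_i$ nonnegative.
We assume throughout that
\begin{equation}\label{eq:ass}
 \mu_1,\mu_2,\mu_3>0\qquad\text{and}\qquad m_1\ne m_2 .
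\end{equation}
These are condition (2.6) of \cite{DDZ} and the condition $k_1\neq1$ of its
Remark~3.1, since $k_1=m_1/m_2$. Correlations are mentioned in \cite{DDZ}, but the
kernel used there, $H(x,y,z)=h_1(x)+h_2(y)+h_3(z)$, is that of independent inputs.

If $(L_1(0),L_2(0))=(l_1,l_2)$, the formulas for $Y_1$ and $Y_2$ combine to give
\begin{equation}\label{eq:Y}
 Y_2(t)=\max_{0\le s\le u\le t}
 \big[A_1(s)+A_2(u)-l_1\one_{\{s>0\}}-l_2\one_{\{u>0\}}\big].
\end{equation}

The stationary distribution is unique \cite{HW}, and we realize it by Loynes'
construction \cite{L}. Extend the $A_i$ to two-sided Brownian motions with drift,
and for $t\in\R$ set
\[
 G_0=0,\qquad G_i(t)=\sup_{s\le t}\,[A_i(s)+G_{i-1}(s)],\qquad
 L_i(t)=G_i(t)-G_{i-1}(t)-A_i(t).
\]
For $i\ge1$ the process $G_i$ is finite, continuous and nondecreasing. It tends to
$-\infty$ at $-\infty$, and it increases only when $L_i=0$. The process $L$ is a
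stationary functional of the past increments of $A$, and it solves
\eqref{eq:model} with $Y_i=G_i-G_i(0)$. We abbreviate $L_i(0)$ to $L_i$. Then
\begin{equation}\label{eq:loynes}
 L_i\le Z_i:=\sup_{s\le0}A_i(s),\qquad
 L_1+\dots+L_k=\sup_{s_1\le\dots\le s_k\le0}\ \sum_{i=1}^kA_i(s_i),
\end{equation}
and the $Z_i$ are independent exponential variables with rates $2m_i$.

Define the boundary measure $V$ on $\R_+^2$ by
\[
 V(\cdot)=\E\int_0^1\one_{\{(L_1(s),L_2(s))\in\,\cdot\,\}}\,dG_3(s).
\]
It is not zero, since $G_3$ has stationary increments and is not constant. The
letter $C$ denotes positive constants which may change from line to line.

\begin{lem}\label{lem:mom}
\begin{itemize}
\item[(i)] If $x>0$ and $h_1(x)+\dots+h_j(x)>0$ for all $j\le k$, then
$\E e^{x(L_1+\dots+L_k)}<\infty$.
\item[(ii)] If $x_1,x_2\ge0$ and $\E e^{x_1L_1+x_2L_2}<\infty$, then
$\int e^{x_1l_1+x_2l_2}\,V(dl)<\infty$. In particular the total mass $|V|$ is
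finite.
\end{itemize}
\end{lem}

\begin{proof}
(i) Split the supremum in \eqref{eq:loynes} according to the integers
$n_i=\lfloor-s_i\rfloor$. The expectation is at most
$C\sum_{n_1\ge\dots\ge n_k\ge0}\exp\{-\sum_in_ih_i(x)\}$. In the variables
$n_j-n_{j+1}$, where $n_{k+1}=0$, this is a product of convergent geometric series.

(ii) The variables $A_i^*=\max_{[0,1]}|A_i|$ have Gaussian tails and are
independent of $L(0)$. It suffices to note that $L_i(s)\le L_i(0)+2A_i^*$ on
$[0,1]$, and that $Y_3(1)\le A_1^*+A_2^*+A_3^*$.
\end{proof}

From now on $l=(l_1,l_2)$ is a random vector with law $V/|V|$, independent of $A$,
and $Y(t)$ denotes the right side of \eqref{eq:Y}. Let $p_t$ be the density of
$-A_3(t)$.

\begin{lem}\label{lem:benes}
For almost every $x$,
\begin{equation}\label{eq:benes}
 \P(L_3>x)=|V|\int_0^\infty\E\,p_t\big(x+Y(t)\big)\,dt .
\end{equation}
\end{lem}

\begin{proof}
Let $f\ge0$ be a Borel function. Substitute $x=G_3(s)-G_2(0)$, and recall that
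$G_3=A_3+G_2$ on the support of $dG_3$. This gives
\[
 \int_{-\infty}^{L_3}f(x)\,dx
 =\int_{-\infty}^0f\big(-[A_3(0)-A_3(s)]-[G_2(0)-G_2(s)]\big)\,dG_3(s).
\]
Take expectations. The measure $dG_3$ is adapted to the increments of $A$. By the
strong Markov property (optional projection), the last integrand may therefore be
replaced by $\Psi(-s,L_1(s),L_2(s))$, where $\Psi(t,y_1,y_2)$ is the mean of
$f(-A_3(t)-Y_2(t))$ for the initial contents $(y_1,y_2)$. By stationarity,
$\E[dG_3(s);(L_1(s),L_2(s))\in dy]=ds\,V(dy)$. Since $A_3$ is independent of $Y$,
we obtain
\[
 \int_\R f(x)\P(L_3>x)\,dx
 =|V|\int_0^\infty\!\!\int_\R f(x)\,\E\,p_t\big(x+Y(t)\big)\,dx\,dt .
\]
As $f$ is arbitrary, the lemma follows.
\end{proof}

\section{Brownian Motion Weighted by Its Maximum}

In this section $A$ is a single Brownian motion started at $0$, with drift $\mu>0$
and variance $\sigma^2$. Put $m=\mu/\sigma^2$, $h(z)=\mu z-\sigma^2z^2/2$ and
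$M=\max_{[0,t]}A$. Fix $\alpha>0$ and $r\in\R$, and let
\begin{equation}\label{eq:kappa}
 z=\alpha+\frac r{\sqrt t},\qquad \theta=\alpha\wedge m,\qquad \rho=h'(\theta),
 \qquad
 \kappa(m)=\begin{cases}0,&m>\alpha,\\ 1/2,&m=\alpha,\\ 3/2,&m<\alpha.\end{cases}
\end{equation}
Limits, bounds and tightness always refer to $t\to\infty$. In particular we may
assume $z>0$.

Let $\P_t$ have density $e^{-zM}/\E e^{-zM}$ with respect to $\P$. If $a$ is an
independent exponential variable with rate $z$, then $e^{-zM}=\P(a>M\mid A)$. So we
may realize $\P_t$ by conditioning the process
\[
 R(s)=a-A(s)
\]
to be positive on $[0,t]$. Its endpoints are $a=R(0)$ and $b=R(t)$.

\subsection{The Endpoints}

\begin{lem}\label{lem:ends}
\begin{itemize}
\item[(i)] $t^{\kappa(m)}e^{h(\theta)t+r\rho\sqrt t}\,\E e^{-zM}$ has a limit in
$(0,\infty)$.
\item[(ii)] Under $\P_t$, the pair $(a,b)$ converges in law in
$[0,\infty]\times[0,\infty)$, and $a/t\to\rho$ in probability.
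\item[(iii)] $\E_t\,e^{pM+q(M-A(t))}$ is bounded if $0\le q<m$ and either $p=0$ or
$0<p<\alpha-m$.
\end{itemize}
\end{lem}

\begin{proof}
Let $g_t$ be the $N(0,\sigma^2t)$ density. A Brownian bridge from $a>0$ to $b>0$
stays positive with probability $Q=1-e^{-2ab/(\sigma^2t)}$. Hence the density of
$(a,b)$ under $\P_t$, multiplied by $\E e^{-zM}$, is
\begin{equation}\label{eq:dens}
 ze^{-za}g_t(a-b-\mu t)\,Q
 =ze^{-h(\theta)t}\,e^{-(z-\theta)a-\theta b}\,g_t(a-b-\rho t)\,Q .
\end{equation}

Suppose $m<\alpha$, so that $\theta=m$ and $\rho=0$. Then $t^{3/2}g_t(a-b)Q$ is at
most $Cab$ and converges to a positive multiple of $ab$.

Suppose $m\ge\alpha$, so that $\theta=\alpha$. Substitute
$a=b+\rho t+\xi\sqrt t$. In the variables $(\xi,b)\in\R\times(0,\infty)$, the
density \eqref{eq:dens} becomes
\[
 ze^{-h(\alpha)t-r\rho\sqrt t}\,e^{-zb-r\xi}\,g_1(\xi)\,Q^+ .
\]
If $m>\alpha$, then $\rho>0$, $Q^+\le1$ and $Q^+\to1-e^{-2\rho b/\sigma^2}$. If
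$m=\alpha$, then $\rho=0$, $\sqrt t\,Q^+\le Cb(b+|\xi|)$ and
$\sqrt t\,Q^+\to2b\xi^+/\sigma^2$.

In each case dominated convergence gives (i). It also gives convergence in law of
$(a,b)$ when $m<\alpha$, and of $(\xi,b)$ when $m\ge\alpha$. In the latter case
$a\to\infty$ in probability. This proves (ii).

For $m\le\alpha$, the dominating functions remain integrable after multiplication
by $e^{pa+qb}$. Since $M\le a$ and $M-A(t)\le b$, (iii) follows. For $m>\alpha$ we
have $p=0$, and Girsanov's theorem gives
\[
 \E\,e^{-zM+q(M-A(t))}=e^{-h(z)t}\,\tilde\E\,e^{(q-z)(M-A(t))},
\]
where $A$ has drift $\sigma^2(m-z)>0$ under $\tilde\P$. By time reversal, $M-A(t)$
is then stochastically smaller than an exponential variable with rate $2(m-z)$. As
$q<m$, the last expectation is at most $2$. Now (iii) follows from (i), because
$h(z)t=h(\alpha)t+r\rho\sqrt t-\sigma^2r^2/2$.
\end{proof}

\subsection{The Path}

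Write $\dist s=s\wedge(t-s)$ for the distance from $s$ to the ends of $[0,t]$.

\begin{lem}\label{lem:path}
Under $\P_t$ the following hold.
\begin{itemize}
\item[(i)] For each $T$, the process $(R(s),R(t-s))_{0\le s\le T}$ converges in law
in $C([0,T];[0,\infty]\times[0,\infty))$.
\item[(ii)] There is a tight family $K_t$ such that $R(s)\ge\dist s^{1/7}-K_t$ for
all $s\in[0,t]$.
\end{itemize}
\end{lem}

\begin{proof}
Given $(a,b)$, the process $R$ is a Brownian bridge conditioned to be positive. We
use the classical fact that this is a three-dimensional Bessel bridge
\cite[Chapters VI and XI]{RY}. That is, $R=|X|$, where $X$ is a Brownian motion in
$\R^3$ started at $a\mathbf e$, for a fixed unit vector $\mathbf e$, and
conditioned on $|X(t)|=b$. Thus $X(t)=b\omega$, where $\omega$ has density
proportional to $\exp\{ab\,\mathbf e\cdot\omega/(\sigma^2t)\}$ on the unit sphere.
With $W$ a driftless Brownian motion in $\R^3$ of variance $\sigma^2$, independent
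of $(a,b,\omega)$, we may write
\[
 X(s)=a\mathbf e+W(s)+sd_t,\qquad X(t-s)=b\omega+[W(t-s)-W(t)]-sd_t,
\]
where $d_t=(b\omega-a\mathbf e-W(t))/t$.

By Lemma~\ref{lem:ends}(ii), $(a,b,\omega)$ converges in law and
$d_t\to-\rho\mathbf e$ in probability. The law of $(W(s),W(t-s)-W(t))_{s\le T}$ is
the same for all $t>2T$. This proves (i).

For (ii), condition on $(a,b,\omega)$. We may assume $(a+b)/t\le\rho+1$, since this
has probability tending to one. For an integer $1\le n\le t/2$, the coordinates of
$X(n)$ are independent Gaussian variables of variance at least $\sigma^2n/2$.
Whatever their means,
\[
 \P_t\big(|X(n)|\le3n^{1/7}\,\big|\,a,b,\omega\big)\le Cn^{3/7-3/2}=Cn^{-15/14}.
\]
The oscillation of $X$ on $[n,n+1]$ has a uniformly bounded $14$th moment, so it
exceeds $n^{1/7}$ with probability at most $Cn^{-2}$. Outside these two events,
$R(s)\ge2n^{1/7}\ge s^{1/7}$ on $[n,n+1]$. The same estimates hold for
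$X(t-\cdot)$. Summing over $n\ge N$, we find that $R(s)\ge\dist s^{1/7}-N^{1/7}$ on
$[0,t]$ with conditional probability at least $1-CN^{-1/14}$.
\end{proof}

\section{Asymptotic Analysis of the Second Regulator}

Let $A_{12}=A_1+A_2$, and define accordingly
\[
 h_{12}=h_1+h_2,\qquad m_{12}=\frac{\mu_1+\mu_2}{\sigma_1^2+\sigma_2^2}.
\]
If $m_1<m_2$, we shall compare \eqref{eq:Y} with the maximum over unrestricted $s$
and $u$, and we put $I=\{1,2\}$. If $m_1>m_2$, we shall compare it with the maximum
over $s=u$, and $I$ consists of the single index $12$. Define
\[
 \Lambda(z)=\sum_{j\in I}h_j(z\wedge m_j).
\]
The function $\Lambda+h_3$ is strictly concave and continuously differentiable. It
vanishes at $0$ with positive slope, and it tends to $-\infty$. We may therefore
define $\alpha$, $v$ and $\kappa$ by
\begin{equation}\label{eq:alpha}
 \Lambda(\alpha)+h_3(\alpha)=0,\quad\alpha>0,\qquad
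 v=-\Lambda'(\alpha)-h_3'(\alpha)>0,\qquad \kappa=\sum_{j\in I}\kappa(m_j),
\end{equation}
with $\kappa(\cdot)$ as in \eqref{eq:kappa}. Since $\Lambda(\alpha)>0$, we have
$\alpha>2m_3$.

\begin{lem}\label{lem:key}
For every $r\in\R$, the quantity
\[
 t^\kappa e^{\Lambda(\alpha)t+r\Lambda'(\alpha)\sqrt t}\;
 \E\,e^{-(\alpha+r/\sqrt t)Y(t)}
\]
has a limit in $(0,\infty)$ as $t\to\infty$.
\end{lem}

\begin{proof}
Put $z=\alpha+r/\sqrt t$, $M_j=\max_{[0,t]}A_j$ and
$\Delta_t=\sum_{j\in I}M_j-Y(t)$. Let $\P_t$ have density proportional to
$\exp\{-z\sum_{j\in I}M_j\}$. Under $\P_t$, the vector $l$ keeps its law and is
independent of $A$. The processes $A_j$, $j\in I$, are independent and are of the
kind studied in Section~3; we write $A_j=R_j(0)-R_j$. We have
\[
 \E\,e^{-zY(t)}=\E_t\,e^{z\Delta_t}\ \prod_{j\in I}\E\,e^{-zM_j}.
\]
By Lemma~\ref{lem:ends}(i), it remains to show that $\E_te^{z\Delta_t}$ has a limit
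in $(0,\infty)$. By uniform integrability, this follows from the next two claims.

\medskip\noindent
{\it Claim 1: $\E_t\,e^{\beta\Delta_t}$ is bounded for some $\beta>\alpha$.}

For small $\varepsilon>0$, let $\beta=\alpha+\varepsilon$ and
$x_j=(m_j+2\varepsilon)\wedge\beta$. Then $x_j<2m_j$, and
$\beta-x_j=(\alpha-m_j-\varepsilon)^+$ is an admissible value of $p$ in
Lemma~\ref{lem:ends}(iii).

Suppose $m_1<m_2$. Then $x_1\le x_2$ and, for small $\varepsilon$, $x_1<m_2$.
Taking in turn $s=u=0$, $s=0$ and $u=t$ in \eqref{eq:Y}, we get
\[
 \Delta_t\le M_1+M_2,\qquad \Delta_t\le M_1+l_2,\qquad
 \Delta_t\le M_2-A_2(t)+l_1+l_2 .
\]
Add these with the weights $\beta-x_2$, $x_2-x_1$ and $x_1$:
\[
 \beta\Delta_t\le\big[(\beta-x_1)M_1\big]
 +\big[(\beta-x_2)M_2+x_1(M_2-A_2(t))\big]+\big[x_1l_1+x_2l_2\big].
\]
The three brackets are independent. The exponentials of the first two have bounded
means by Lemma~\ref{lem:ends}(iii). For the third, use $L_i\le Z_i$ and
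Lemma~\ref{lem:mom}(ii).

Suppose $m_1>m_2$. Taking $s=u=0$, and then $s=u$, gives $\Delta_t\le M_{12}$ and
$\Delta_t\le l_1+l_2$. Hence
\[
 \beta\Delta_t\le(\beta-x_{12})M_{12}+x_{12}(l_1+l_2).
\]
Since $x_{12}<2m_{12}<2m_1$, both $h_1$ and $h_1+h_2$ are positive at $x_{12}$. The
claim follows from Lemmas~\ref{lem:ends}(iii) and~\ref{lem:mom}.

\medskip\noindent
{\it Claim 2: under $\P_t$, $\Delta_t$ converges in law to a finite random
variable.}

Let $J(s,u)=\sum_{j\in I}R_j(0)-A_1(s)-A_2(u)$. Since $M_j=R_j(0)-\min R_j$,
\begin{equation}\label{eq:Delta}
 \Delta_t=\min_{0\le s\le u\le t}
 \big[J(s,u)+l_1\one_{\{s>0\}}+l_2\one_{\{u>0\}}\big]
 -\sum_{j\in I}\ \min_{0\le s\le t}R_j(s).
\end{equation}
If $m_1<m_2$, then $J(s,u)=R_1(s)+R_2(u)$. If $m_1>m_2$, put
$\gamma=\sigma_1^2/(\sigma_1^2+\sigma_2^2)$ and $U=A_1-\gamma A_{12}$. Then
\[
 J(s,u)=\gamma R_{12}(s)+(1-\gamma)R_{12}(u)+U(u)-U(s).
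\]
Under $\P$ the process $U$ is uncorrelated with $A_{12}$, hence independent of it.
So under $\P_t$ it is still an independent Brownian motion, with drift
$\sigma_1^2(m_1-m_{12})>0$.

In both cases there are $\delta>0$ and a tight family $K_t$ such that
\begin{equation}\label{eq:J}
 J(s,u)\ge\delta\big(\dist s^{1/7}+\dist u^{1/7}\big)-K_t,\qquad 0\le s\le u\le t.
\end{equation}
For $m_1<m_2$ this is Lemma~\ref{lem:path}(ii). For $m_1>m_2$ we must also control
$D(u)=\max_{0\le s\le u}U(s)-U(u)$. As $U$ has positive drift, each $D(u)$ is
stochastically smaller than a fixed exponential variable. Hence the maximum of $D$
over any unit interval has a uniformly bounded $14$th moment. Cover $[0,t]$ by the
intervals $[n,n+1]$ and $[t-n-1,t-n]$ with $0\le n\le t/2$. For any $\delta>0$,
\[
 \P_t\big(D(u)>K+\delta\dist u^{1/7}\text{ for some }u\in[0,t]\big)
 \le C\sum_{n\ge0}(K+\delta n^{1/7})^{-14}.
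\]
The right side tends to $0$ as $K\to\infty$. This gives \eqref{eq:J} with
$\delta=\gamma\wedge\frac{1-\gamma}2$.

Let $\Delta_t^T$ be \eqref{eq:Delta} with all times restricted to
$[0,T]\cup[t-T,t]$. At $s=u=t$, the functions being minimized take tight values. So
\eqref{eq:J} and Lemma~\ref{lem:path}(ii) show that the minimizers lie at a tight
distance from the ends of $[0,t]$. Therefore
\begin{equation}\label{eq:loc}
 \lim_{T\to\infty}\limsup_{t\to\infty}\P_t(\Delta_t^T\ne\Delta_t)=0 .
\end{equation}

Now fix $T$. If $m_1>m_2$, we may discard the pairs with $s\le T$ and $u\ge t-T$,
because the minimum of $U(u)-U(s)$ over them tends to $\infty$ in probability. The
remaining pairs involve $U$ only through its increments on $[0,T]$ and on
$[t-T,t]$, whose joint law is the same for all $t>2T$. In either case we are left
with a continuous real function of $l$, of the end pieces
$(R_j(s),R_j(t-s))_{s\le T}$, and of these increments if they are present. (The
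indicators merely split the first minimum into three minima over compact sets.)
These arguments are independent, so $\Delta_t^T$ converges in law by
Lemma~\ref{lem:path}(i). By \eqref{eq:loc}, $\Delta_t$ is tight and
$\E_tf(\Delta_t)$ converges for every bounded continuous $f$. This proves Claim~2.
\end{proof}

\section{Exact Tail Asymptotics for the Third Buffer}

We can now prove the main result.

\begin{thm}\label{thm:main}
Let the inputs be independent, assume \eqref{eq:ass}, and define $\alpha$ and
$\kappa$ by \eqref{eq:alpha}. Then there is $C\in(0,\infty)$ such that
\[
 \P(L_3>x)\sim C\,x^{-\kappa}e^{-\alpha x}\qquad\text{as }x\to\infty .
\]
\end{thm}

\begin{proof}
Consider the finite measures
\[
 \nu_t(d\xi)=t^\kappa e^{\Lambda(\alpha)t}\,
 \E\Big[e^{-\alpha Y(t)};\ \frac{Y(t)-\Lambda'(\alpha)t}{\sqrt t}\in d\xi\Big].
\]
Lemma~\ref{lem:key} says that $\int e^{-r\xi}\nu_t(d\xi)$ has a limit in
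$(0,\infty)$ for every real $r$. By the continuity theorem for moment generating
functions \cite{C}, $\nu_t$ converges weakly to a finite nonzero measure $\nu$.
Taking $r=\pm1$, we also see that $\int e^{|\xi|}\nu_t(d\xi)$ is bounded for
$t\ge t_0$, for some $t_0\ge1$.

Let $g$ be the $N(0,\sigma_3^2)$ density, and put
$\psi_t(\eta)=\int g(\eta+\xi)\,\nu_t(d\xi)$. Then $\psi_t$ converges pointwise to
a function with integral $\nu(\R)$. Since $g(\eta+\xi)\le Ce^{|\xi|-|\eta|}$, we
have $\psi_t(\eta)\le Ce^{-|\eta|}$ for $t\ge t_0$. Completing the square gives
$e^{\alpha w}p_t(w)=e^{-h_3(\alpha)t}\,t^{-1/2}g\big((w+h_3'(\alpha)t)/\sqrt t\big)$.
Hence, by \eqref{eq:alpha},
\[
 e^{\alpha x}\,\E\,p_t\big(x+Y(t)\big)
 =t^{-\kappa-1/2}\,\psi_t\Big(\frac{x-vt}{\sqrt t}\Big).
\]

Since $Y\ge0$, the times $t\le t_0$ contribute at most
$|V|\int_0^{t_0}p_t(x)\,dt$ to \eqref{eq:benes}. This decays like a Gaussian in $x$
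and is negligible. For $t>t_0$, make the monotone substitution
$\eta=(x-vt)/\sqrt t$. With $t=t(x,\eta)$,
\[
 x^\kappa e^{\alpha x}\int_{t_0}^\infty\E\,p_t\big(x+Y(t)\big)\,dt
 =\int_\R\Big(\frac xt\Big)^{\kappa}\frac{2t}{x+vt}\,\psi_t(\eta)\,
 \one_{\{t>t_0\}}\,d\eta .
\]
For fixed $\eta$, as $x\to\infty$, we have $t\to\infty$ and
$x/t=v+\eta/\sqrt t\to v$. The integrand is at most
$C(v+|\eta|)^\kappa e^{-|\eta|}$, so the integral tends to $v^{\kappa-1}\nu(\R)$.
By Lemma~\ref{lem:benes}, the theorem holds with $C=|V|v^{\kappa-1}\nu(\R)$ as
$x\to\infty$ outside a null set. The monotonicity of $\P(L_3>x)$ removes this
restriction.
\end{proof}

\begin{rem}
In terms of the kernel $H$, the cases of Theorem~\ref{thm:main} are as follows. For
$m>0$, the sign of $\alpha-m$ is that of $\Lambda(m)+h_3(m)$, so the row can be read
off from the parameters.
\[
\begin{array}{c|c|c|c}
 &\text{position of }\alpha&\alpha\text{ is the positive root of}&\kappa\\ \hline
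 m_1<m_2&\alpha<m_1&H(z,z,z)&0\\
 &\alpha=m_1&H(z,z,z)&1/2\\
 &m_1<\alpha<m_2&H(m_1,z,z)&3/2\\
 &\alpha=m_2&H(m_1,z,z)&2\\
 &\alpha>m_2&H(m_1,m_2,z)&3\\ \hline
 m_1>m_2&\alpha<m_{12}&H(z,z,z)&0\\
 &\alpha=m_{12}&H(z,z,z)&1/2\\
 &\alpha>m_{12}&H(m_{12},m_{12},z)&3/2
\end{array}
\]
\end{rem}

\begin{rem}[Counterexamples]
In \cite{DDZ} the decay rate $z_{dom}$ is the dominant singularity of
$\phi_2(z)=\E\int_0^1e^{zL_3(s)}dY_2(s)$. Its two candidates are the positive root
$z^*$ of $H(k_1z,z,z)$ and the positive root $z^{max}$ of $H(m_1,m_2,z)$.
Theorem~5.2 there asserts that $\kappa=0$ if $z_{dom}=z^*<z^{max}$ (Case~1), and
that $\kappa=\frac12$ if $z_{dom}=z^*=z^{max}$ (Case~2). In the remaining Case~3 it
asserts that $\kappa=\frac32$, with $z_{dom}=z^{max}$. By Lemma~5.1 there, this is
meant to be the case $m_2<z^{max}$.

In fact $z_{dom}=\alpha$. Indeed, It\^o's formula gives
$\phi_2(z)=|V|-(\mu_3-\sigma_3^2z/2)\,\E e^{zL_3}$ for $z<0$. The first singularity
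of $\E e^{zL_3}$ is its abscissa of convergence $\alpha$, and the linear factor does
not vanish there because $\alpha>2m_3$.

Take $\lambda=(1,1,1)$, $c=(2,5,7)$ and $\sigma_1=\sigma_2=1$. Then $\mu=(1,2,1)$,
$m_1=1$ and $m_2=2$. Also $z^*=7/(\sigma_3^2+\frac54)$, and $z^{max}$ solves
$\frac52+z=\frac12\sigma_3^2z^2$. The orders of the tail compare as follows.
\[
\begin{array}{c|c|c|c}
 \sigma_3^2&\text{candidates}&\text{predicted in \cite{DDZ}}
 &\text{Theorem~\ref{thm:main}}\\ \hline
 14&z^*=28/61<z^{max}<m_2&e^{-28x/61}&e^{-x/2}\\
 9/4&z^*=z^{max}=2&x^{-1/2}e^{-2x}&x^{-2}e^{-2x}\\
 3/5&m_2<z^{max}=5&x^{-3/2}e^{-5x}&x^{-3}e^{-5x}
\end{array}
\]
In the second row the hypothesis of Case~2 holds exactly as printed, and its
conclusion fails. The prediction in the first row can be refuted without
Theorem~\ref{thm:main}, since Lemma~\ref{lem:mom}(i) already gives
$\E e^{zL_3}<\infty$ for all $z<\frac12$. All five exponents occur in this family:
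$\kappa=0,\frac12,\frac32,2,3$ for $\sigma_3^2>6$, $\sigma_3^2=6$,
$\frac94<\sigma_3^2<6$, $\sigma_3^2=\frac94$ and $\sigma_3^2<\frac94$, respectively.
\end{rem}

\begin{rem}
The argument of \cite{DDZ} breaks down in the proof of its Lemma~3.7. Identity
(3.65) there is derived on the curve $H(0,y,z)=0$, but it is then used on the
different curve $H(k_1y,y,z)=0$. This drops the nonzero term
$H(0,y,z)\,\E e^{yL_2+zL_3}$ from the stationary equation.
\end{rem}

\section{Tail Behaviour of the Joint Stationary Distribution}

Formula \eqref{eq:loynes} also gives the joint tail in an open cone of directions.

\begin{thm}\label{thm:joint}
Let the inputs be independent and let $\mu_1,\mu_2,\mu_3>0$. Suppose that
$x_1,x_2,x_3\to\infty$ in such a way that
$x_i/\mu_i\ge(1+\varepsilon)x_{i+1}/\mu_{i+1}$ for $i=1,2$ and some fixed
$\varepsilon>0$. Then
\[
 \P(L_1\ge x_1,\,L_2\ge x_2,\,L_3\ge x_3)\sim e^{-2(m_1x_1+m_2x_2+m_3x_3)} .
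\]
\end{thm}

\begin{proof}
The right side is the probability of the event $F=\{Z_i\ge x_i,\ i=1,2,3\}$, which
contains the event on the left. Let $\tau_i\ge0$ be the time at which
$A_i(-\,\cdot)$ attains $Z_i$. Given $F$, this process has drift $+\mu_i$ until it
reaches $x_i$, by Girsanov's theorem, and it then starts afresh with drift $-\mu_i$.
Hence $\tau_i/x_i\to1/\mu_i$ in conditional probability, and
$\P(\tau_1\ge\tau_2\ge\tau_3\mid F)\to1$. When $\tau_1\ge\tau_2\ge\tau_3$, formula
\eqref{eq:loynes} gives $L_i=Z_i$ for every $i$.
\end{proof}

\begin{rem}
Theorem~6.1 of \cite{DDZ} asserts that, however $x_1,x_2,x_3\to\infty$, the joint
tail is asymptotic to a constant times the product of the marginal tails. Replacing
$x_3$ by $x_3+1$ would then multiply the joint tail by $e^{-\alpha}$ in the limit.
In the cone of Theorem~\ref{thm:joint} the factor is $e^{-2m_3}$. Since
$\alpha>2m_3$, that assertion fails whenever the inputs are independent and
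\eqref{eq:ass} holds.
\end{rem}

\section{Concluding Remarks}

The exponents $2$ and $3$ do not occur in two dimensions. They arise here because,
when $m_1<m_2$, each of the two upstream nodes contributes its own polynomial
factor. We close with the limits of the argument.
\begin{enumerate}
\item The constant in Theorem~\ref{thm:main} involves the boundary measure $V$. As
in \cite{DDZ}, it is not evaluated.
\item With $I=\{1,2\}$, the strict inequality $m_1<m_2$ was used only to obtain
$x_1<m_2$ in Claim~1. The proof therefore also covers $m_1=m_2>\alpha$, where
$\kappa=0$. It does not cover $m_1=m_2\le\alpha$, which also lies outside the
assumptions of \cite{DDZ}.
\item We have not treated correlated inputs, stable systems in which $\mu_2\le0$ or
$\mu_3\le0$, or the joint tail outside the cone of Theorem~\ref{thm:joint}.
\end{enumerate}

\end{document}
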